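# ON THE DISTANCES BETWEEN CLASSES OF NONNEGATIVE SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an even degree $d\ge4$. A family of closed convex cones of nonnegative forms of degree $d$ is called a class if it is preserved by linear substitutions. A class is local if membership can be tested on subspaces of bounded dimension. We prove that a local class is either contained in a second class or polynomially far from it. In the latter case, for all large $n$, it contains a positive definite form $f$ in $n$ variables such that no member $g$ of the second class satisfies $f\le g\le n^{1/(7d^3)}f$. For every even $d\ge6$, this puts polynomial gaps between the cones of co-quadratic nonnegative, M-quasiconvex, co-quadratic M-quasiconvex, and convex forms. For quartics, where these cones coincide, we show that it is NP-hard to distinguish a convex form from a positive definite form that is not within a factor $n^{1/448}$ of any convex quartic form.

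**Key words.** symmetric tensors, convex forms, M-quasiconvexity, dual polar graphs, hardness of approximation

**AMS subject classifications.** 15A69, 46B07, 68Q17, 90C26

## 1. Introduction

A theorem of John [11] implies that for every positive definite convex form $f$ of degree $d=2m$ in $n$ variables there is a positive definite quadratic form $\phi$ with

$$f(x)\le \phi(x)^m\le n^m f(x)\qquad\forall\,x\in\mathbb R^n.\tag{1.1}$$

A convex objective can thus be replaced by a very simple one at a polynomial price. One may hope to pay less by choosing the replacement from a richer class.

Chen, He, Li, and Zhang [8] identified such a class. A form $f$, with symmetric multilinear form $F$, is *M-quasiconvex* if maximizing $f$ over a set $S$ is equivalent to maximizing $F$ over $S\times\cdots\times S$, whatever $S$ may be. This property justifies the use of block coordinate methods. These forms constitute the cone $\mathbb M$ in the chain

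$$\mathbb S_{2+}\subseteq\mathbb M\subseteq\mathbb M_2\subseteq\mathbb K,\tag{1.2}$$

whose other members are the co-quadratic nonnegative, the co-quadratic M-quasiconvex, and the convex forms. It is shown in [8] that the four cones coincide for $d=4$, and conjectured that the first two containments are proper for $d\ge6$.

This leads to two questions.

1. Is every convex form within a dimension-free factor of an M-quasiconvex form of the same degree?
2. Membership in these cones is NP-hard to decide for quartics [2]. Does it become easy if we only need to reject forms that are far from the cone?

There is some reason to expect a positive answer to the first question. By the polarization formula, every convex form satisfies $F(x_1,\dots,x_d)\le (d^d/d!)\max_i f(x_i)$, which is M-quasiconvexity up to a dimension-free constant.

We show that the answer to the first question is negative for every $d\ge6$, and that the answer to the second is negative unless P = NP. In both cases the failure is by a power of $n$. The reason is a general principle, Theorem 4.4: if a class is defined by inequalities in a bounded number of vectors, then any class that misses one of its members misses others by a polynomial factor. The exponent depends only on the degree.

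The principle follows from a rigidity result, Theorem 4.3. From an arbitrary positive definite form $p$ we construct a form $f$ in many variables. On each subspace of bounded dimension, $f$ is a sum of linear substitutions of $p$. Conversely, $p$ can be recovered with vanishing error by summing substitutions of any form within a certain polynomial factor of $f$.

Cones of forms preserved by substitutions were studied systematically by Reznick [16] under the name of blenders. Many exact separations between them are known. Ahmadi and Parrilo [3] separated convexity from sos-convexity, and Blekherman [5] and Saunderson [17] found convex forms that are not sums of squares. El Khadir [9] showed that a convex form may violate $F(x^my^m)\le\sqrt{f(x)f(y)}$ for even $m\ge4$, which separates $\mathbb K$ from $\mathbb M_2$ in those degrees. Such examples need not be far from the smaller cone; Saunderson's is within a factor $2$ of a multiple of $\|x\|^4$. The approximation of general norms by forms is studied in [1, 4, 12]. To our knowledge, no lower bound growing with $n$ was known for the distances between the cones in (1.2).

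Our argument borrows several ideas. The rigidity statement is modeled on James's theorem that $\ell_1$ cannot be distorted [10]. The contrast between small subspaces and the whole space is in the spirit of the local-global tradeoffs for metrics in [7]. Tying together copies of a variable by equality constraints is a standard device in hardness reductions [14]. What makes this device work for forms is Lemma 3.2, which concerns a form with two different decompositions into powers of linear forms.

Section 2 contains the definitions. Section 3 constructs the form with two decompositions, and section 4 proves the rigidity theorem and the dichotomy. Section 5 treats the chain (1.2). Section 6 gives the applications to multilinear relaxation and to complexity, and section 7 lists some open questions.

## 2. Preparations

The degree $d=2m\ge4$ is fixed throughout, and we put

$$c_d=\frac1{7d^3}.$$

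Unless another degree is specified, a form is a real homogeneous polynomial of degree $d$. A form is denoted by a lowercase letter and its symmetric multilinear form by the corresponding capital. Exponents indicate repeated arguments, so that $F(x^2y^2)=F(x,x,y,y)$. Inequalities between forms are pointwise, $\|\cdot\|$ is the Euclidean norm, and the $e_i$ are coordinate vectors.

A *substitution* of a form $p$ is a form $x\mapsto p(Ax)$, where $A$ is a linear map from a space of any finite dimension. A *sum of powers* is a finite sum of $d$th powers of real linear forms. If $p(z)=1$, then $p(\ell(x)z)=\ell(x)^d$ for every linear form $\ell$. Hence every sum of powers is a sum of substitutions of any given nonzero nonnegative form.

### 2.1. Classes and distances

**Definition 2.1.** A *class* $\mathbb A$ consists of a closed convex cone of nonnegative forms in $n$ variables for each $n\ge1$, such that every substitution of a member is again a member. It is *$k$-local* if a form belongs to $\mathbb A$ whenever all of its substitutions in $k$ variables do. It is *local* if it is $k$-local for some $k$.

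*Example 2.2.* By [8, Lemmas 3.1 and 3.3], the cones in (1.2) consist of the nonnegative forms that satisfy the following linear inequalities for all choices of vectors:

$$\begin{aligned}
\mathbb S_{2+}:&\quad F(x_1^2\cdots x_m^2)\ge0, &\qquad \mathbb M:&\quad F(x_1\cdots x_d)\le\frac1d\sum_{i=1}^d f(x_i),\\
\mathbb M_2:&\quad F(x_1^2\cdots x_m^2)\le\frac1m\sum_{i=1}^m f(x_i), &\qquad \mathbb K:&\quad F(x^{d-2}y^2)\ge0.
\end{aligned}$$

All four are therefore $d$-local classes.

**Definition 2.3.** The *distance* from a positive definite form $f$ to a class $\mathbb B$ is

$$\operatorname{dist}(f,\mathbb B)=\inf\{K\ge1 : f\le g\le Kf\text{ for some }g\in\mathbb B\}.$$

### 2.2. Two tools

The form $\|x\|^d$ is an interior point of the cone of sums of powers [15, Theorem 8.15]. Together with (1.1), this shows that a positive definite convex form has distance at most $n^m$ from every nonzero class. It also gives the following lemma.

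**Lemma 2.4.** *For every $k$ there is an integer $\mu=\mu(d,k)\ge1$ with the following property. On a Euclidean space of dimension at most $k$, the form $\mu\|x\|^d+\Delta(x)$ is a sum of powers whenever $\Delta$ is a form with $|\Delta(x)|\le\|x\|^d$.*

The second tool is a standard bound for nearly orthogonal vectors.

**Lemma 2.5.** *Let $a_i$ be finitely many unit vectors with $|a_i^{\mathrm T}a_j|\le\gamma$ for $i\ne j$, and let $\beta_i\ge0$. Then*

$$\sum_i\beta_i(a_i^{\mathrm T}x)^2\le\Big(\max_i\beta_i+\gamma\sum_i\beta_i\Big)\|x\|^2 .$$

*Proof.* The matrices $\sum_i\beta_ia_ia_i^{\mathrm T}$ and $(\sqrt{\beta_i\beta_j}\,a_i^{\mathrm T}a_j)_{i,j}$ have the same nonzero eigenvalues. The diagonal part of the second has spectral norm $\max_i\beta_i$. Its off-diagonal part has Frobenius norm at most $\gamma\sum_i\beta_i$. ∎

## 3. A form with two decompositions

Let $q$ be an odd prime, and equip $V=\mathbb F_q^{2d+2}$ with the quadratic form $\xi_0\xi_0'+\cdots+\xi_d\xi_d'$. A *generator* is a subspace of dimension $d+1$ on which this quadratic form vanishes. For generators $U$ and $U'$, put $\partial(U,U')=d+1-\dim(U\cap U')$, and call them *neighbors* if $\partial(U,U')=1$. The resulting graph is the dual polar graph $D_{d+1}(q)$. We use the following classical facts [6, section 9.4].

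- The graph is connected and bipartite, and $\partial$ is its graph distance.
- Each generator is at distance $i$ from exactly $q^{i(i-1)/2}\binom{d+1}{i}_q$ generators. In particular it has $1+q+\cdots+q^d$ neighbors.
- Two distinct generators have at most $q+1$ common neighbors.

Let $\mathcal U_+$ and $\mathcal U_-$ be the two sides of the bipartition. By the $q$-binomial theorem,

$$\sum_{U'}s^{\partial(U,U')}=\prod_{i=0}^d(1+q^is).\tag{3.1}$$

Taking $s=\pm1$ shows that each side has $N=\prod_{i=1}^d(1+q^i)$ elements. Put $\kappa=\prod_{i=1}^d(1+q^{-i})$. Then $1\le\kappa\le1+3/q$ and $N\le2q^{d(d+1)/2}$.

Let $a_U\in\mathbb R^V$ be the indicator vector of $U$, scaled to unit length. Then

$$a_U^{\mathrm T}a_{U'}=q^{-\partial(U,U')}.\tag{3.2}$$

**Lemma 3.1.** *The two sums*

$$\sum_{U\in\mathcal U_+}(a_U^{\mathrm T}x)^d\qquad\text{and}\qquad\sum_{U\in\mathcal U_-}(a_U^{\mathrm T}x)^d$$

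*define the same form $w$, and $w(a_U)=\kappa$ for every generator $U$. Moreover, $\sum_{U\in\mathcal U_+}g(a_U)=\sum_{U\in\mathcal U_-}g(a_U)$ for every form $g$ on $\mathbb R^V$.*

*Proof.* By (3.1) and (3.2), the tensor $\sum_{\mathcal U_+}a_U^{\otimes d}-\sum_{\mathcal U_-}a_U^{\otimes d}$ has squared Frobenius norm

$$\sum_{U,U'}(-q^{-d})^{\partial(U,U')}=2N\prod_{i=0}^d(1-q^{i-d})=0.$$

This proves the first and the last assertions. Taking $s=q^{-d}$ in (3.1) gives $2w(a_U)=2\kappa$. ∎

Terms of either decomposition can be removed from $w$, leaving a sum of powers. The next lemma shows that, up to a small error, a few terms can be removed from both decompositions at once.

**Lemma 3.2.** *Let $\mathcal H$ be a set of at most $q$ generators. There is a form $\Delta$ with $|\Delta(x)|\le2^d|\mathcal H|q^{-1}\|x\|^d$ such that*

$$w(x)-\sum_{U\in\mathcal H}(a_U^{\mathrm T}x)^d-\Delta(x)$$

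*is a sum of powers.*

*Proof.* For $U\in\mathcal H\cap\mathcal U_-$, discard the neighbors of $U$ that belong to $\mathcal H$ or are neighbors of another member of $\mathcal H$. At most $(q-1)(q+1)$ are discarded, so we may choose a set $\mathcal N_U$ of exactly $q^d$ remaining neighbors. The sets $\mathcal N_U$ are disjoint subsets of $\mathcal U_+\setminus\mathcal H$.

Expand $w$ over $\mathcal U_+$. The terms indexed by $\mathcal H\cap\mathcal U_+$ cancel. It therefore suffices to show, for each $U\in\mathcal H\cap\mathcal U_-$, that

$$\sum_{U'\in\mathcal N_U}(a_{U'}^{\mathrm T}x)^d-(a_U^{\mathrm T}x)^d\tag{3.3}$$

differs from a sum of powers by at most $2^d/q$ on the unit sphere.

Distinct neighbors of $U$ are at distance $2$. By (3.2), the vectors $b_{U'}=a_{U'}-q^{-1}a_U$, $U'\in\mathcal N_U$, are thus mutually orthogonal, and they have length at most $1$. Since $|\mathcal N_U|=q^d$, the binomial theorem turns (3.3) into

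$$\sum_{U'}(b_{U'}^{\mathrm T}x)^d+\sum_{j=1}^{d-1}\binom dj\Big(\frac{a_U^{\mathrm T}x}{q}\Big)^{d-j}\sum_{U'}(b_{U'}^{\mathrm T}x)^j .$$

Let $\|x\|=1$, so that $\sum_{U'}(b_{U'}^{\mathrm T}x)^2\le1$. For $2\le j\le d-1$, the $j$th term has absolute value at most $\binom dj/q$. For $j=1$, the Cauchy–Schwarz inequality gives the bound $d\,q^{1-d}q^{d/2}\le d/q$. Adding these bounds completes the proof. ∎

## 4. The dichotomy

### 4.1. The construction

We start from a positive definite form $p$ on $\mathbb R^r$ and positive integers $k$ and $t$. Put $\varepsilon=1/t$. We are also given points $z_1,\dots,z_L\in\mathbb R^r$, where $L\ge2$, such that $z_1,\dots,z_r$ is a basis and

$$1\le p(z_j)\le1+\varepsilon\qquad(1\le j\le L).\tag{4.1}$$

Let $\Gamma\ge1$ bound all the numbers $|P(z_{j_1},\dots,z_{j_d})|$. Let $J:\mathbb R^r\to\mathbb R^L$ be the linear map with $Jz_i=e_i$ for $i\le r$, and let $R\ge2$ satisfy $\|Jz_j\|\le R-1$ for all $j$. We set

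$$\eta=2^{d+4}k\,\mu(d,k)\,(\Gamma L)^{d+1}\varepsilon\tag{4.2}$$

and assume that $\eta\le1$. In particular, $t\ge2k$ and $t\ge L$.

Define two substitutions of $p$ on $\mathbb R^L$ by

$$p_+(y)=p(y_1z_1+\cdots+y_Lz_L),\qquad p_-(y)=(y_1+\cdots+y_L)^d .$$

The first carries the form $p$. The second will act as an equality constraint on the $L$ coordinates.

Choose primes $q\in[t^5,2t^5]$ and $Q\in[2N,4N]$, and enumerate the generators as $U_1,\dots,U_{2N}$. A *cell* is a pair $C=(j,\nu)\in\{1,\dots,L\}\times\mathbb F_Q$, and $j$ is its *layer*. Our space is the orthogonal sum of one copy of $\mathbb R^V$ for each cell. Its dimension is

$$n_0=LQq^{2d+2}\le8L\,(2t^5)^{(d+1)(d+4)/2}.\tag{4.3}$$

We write $x_C$ for the component of $x\in\mathbb R^{n_0}$ in the cell $C$.

A *line* is a pair $\Lambda=(s,\nu)\in\{1,\dots,2N\}\times\mathbb F_Q$. It passes through the cells $(j,\nu+js)$, $1\le j\le L$, and it *carries* the generator $U_s$. Two distinct lines share at most one cell. The lines through a given cell carry each generator exactly once.

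Let $a_{\Lambda j}$ be the vector $a_{U_s}$ placed in the $j$th cell of $\Lambda$, and put

$$x_\Lambda=(a_{\Lambda1}^{\mathrm T}x,\dots,a_{\Lambda L}^{\mathrm T}x)\in\mathbb R^L.$$

Distinct vectors $a_{\Lambda j}$ have inner products in $[0,1/q]$. The *type* of $\Lambda$ is $+$ or $-$ according to the side containing $U_s$, and $p_\Lambda$ denotes $p_+$ or $p_-$ accordingly. Our form is

$$f(x)=\sum_\Lambda p_\Lambda(x_\Lambda)-(1-\varepsilon)\sum_Cw(x_C)+\eta\|x\|^d.\tag{4.4}$$

In each cell, the first sum contributes both decompositions of $w$. The second sum removes almost one full copy of $w$, so lines of the two types have to share the other.

### 4.2. Small subspaces

**Lemma 4.1.** *The form $f$ is positive definite, and its restriction to every subspace of dimension at most $k$ is a sum of substitutions of $p$.*

*Proof.* Let $E$ be such a subspace, with orthonormal basis $(u_\alpha)$. Put

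$$\|a\|_E^2=\sum_\alpha(a^{\mathrm T}u_\alpha)^2,\qquad\omega_C=\sum_\alpha\|(u_\alpha)_C\|^2 .$$

Then $\sum_C\omega_C\le k$, and $\|a\|_E^2\le\omega_C$ for a unit vector $a$ in the cell $C$. Note also that $k/q\le\varepsilon^4/2$.

Call a line *heavy* if $\|a_{\Lambda j}\|_E>\varepsilon^2$ for some $j$, and *light* otherwise. Suppose that there are $h$ heavy lines, and select one such vector from each. Lemma 2.5, applied to each $u_\alpha$, gives $h\varepsilon^4\le k(1+h/q)$. Therefore

$$h\le2kt^4\le q.\tag{4.5}$$

We next estimate the light lines. For such a line, let $\rho_\Lambda\ge\sigma_\Lambda$ be the two largest of the $L$ numbers $\|a_{\Lambda j}\|_E$. Fix layers $i\ne j$ and a cell $C$ in layer $i$. The light lines through $C$ meet layer $j$ in distinct cells. Hence the weights $\|a_{\Lambda j}\|_E^2$ of these lines have sum at most $k$, and each is at most $\varepsilon^4$. Applying Lemma 2.5 to the vectors $(u_\alpha)_C$ yields

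$$\sum_{\Lambda\text{ light, through }C}\|a_{\Lambda j}\|_E^2\,\|a_{\Lambda i}\|_E^2\le2\varepsilon^4\omega_C .$$

We sum over $C$ and $j$ and use $\rho_\Lambda\le\varepsilon^2$ to obtain

$$\sum_{\Lambda\text{ light}}\rho_\Lambda^{d-2}\sigma_\Lambda^2\le2kL\,\varepsilon^{2d-4}.\tag{4.6}$$

Now fix a light line $\Lambda$ and an index $i$ with $\|a_{\Lambda i}\|_E=\rho_\Lambda$. For $y=x_\Lambda$, write

$$p_\Lambda(y)=\theta y_i^d+d\,y_i^{d-1}\ell(y)+T(y).$$

Here $\theta=p_\Lambda(e_i)\ge1$, the form $\ell$ is linear in the coordinates other than $y_i$, and every monomial of $T$ has degree at least $2$ in those coordinates. If $x$ is a unit vector of $E$, then

$$|\ell|\le\Gamma L\sigma_\Lambda,\qquad|T|\le\Gamma L^d\rho_\Lambda^{d-2}\sigma_\Lambda^2 .$$

We absorb the term containing $\ell$ into a power:

$$p_\Lambda(y)=(1-\varepsilon)\sum_jy_j^d+(\theta-1)y_i^d+\varepsilon\Big(y_i+\frac\ell\varepsilon\Big)^d+\Delta_\Lambda,\tag{4.7}$$

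where

$$\Delta_\Lambda=T-(1-\varepsilon)\sum_{j\ne i}y_j^d-\sum_{s=2}^d\binom ds\varepsilon^{1-s}y_i^{d-s}\ell^s .$$

On the unit sphere of $E$ we have $|\Delta_\Lambda|\le2^{d+1}(\Gamma L)^d\varepsilon^{1-d}\rho_\Lambda^{d-2}\sigma_\Lambda^2$. By (4.6), it follows that there

$$\sum_{\Lambda\text{ light}}|\Delta_\Lambda|\le2^{d+2}k(\Gamma L)^{d+1}\varepsilon^{d-3}\le2^{d+2}k(\Gamma L)^{d+1}\varepsilon.\tag{4.8}$$

Insert (4.7) into (4.4) for every light line. Let $\mathcal H_C$ be the set of generators carried by the heavy lines through $C$. The terms $(1-\varepsilon)\sum_jy_j^d$ combine with the negative part of (4.4) to give

$$(1-\varepsilon)\sum_C\Big(w(x_C)-\sum_{U\in\mathcal H_C}(a_U^{\mathrm T}x_C)^d\Big).$$

By (4.5) and Lemma 3.2, this is a sum of powers up to an error of at most $2^{d+1}k\varepsilon\sum_C\|x_C\|^d\le2^{d+1}k\varepsilon\|x\|^d$.

Altogether, on $E$ we have

$$f(x)=\sum_{\Lambda\text{ heavy}}p_\Lambda(x_\Lambda)+(\text{a sum of powers})+\Delta(x)+\eta\|x\|^d,$$

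where $|\Delta(x)|\le2^{d+3}k(\Gamma L)^{d+1}\varepsilon\|x\|^d$. By (4.2) and Lemma 2.4, $\Delta+\frac\eta2\|x\|^d$ is a sum of powers on $E$. So is the remaining term $\frac\eta2\|x\|^d$, which also makes $f$ positive definite. ∎

### 4.3. Nearby forms

**Lemma 4.2.** *If a form $g$ satisfies $f\le g\le Kf$, then there is a sum $\tilde g$ of substitutions of $g$, defined on $\mathbb R^r$, such that*

$$|\tilde g(z_j)-p(z_j)|\le12d^2(2R)^dK\eta^{1/d}\qquad(1\le j\le L).$$

*Proof.* Fix a line $\Lambda$, and let $x=\sum_jy_ja_{\Lambda j}$. Then $x_\Lambda=y$ and $\|x\|=\|y\|$. For any other line $\Lambda'$, the vector $x_{\Lambda'}$ has at most one nonzero entry. By (4.1), $p_{\Lambda'}(x_{\Lambda'})$ lies between $1$ and $1+\varepsilon$ times the $d$th power of that entry. By Lemma 3.1 these powers add up to $(2\kappa-1)\sum_jy_j^d$, whereas $\sum_Cw(x_C)=\kappa\sum_jy_j^d$. Since $1\le\kappa\le1+\varepsilon$ and $6\varepsilon\le\eta$, we get

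$$p_\Lambda(y)\le f\Big(\sum_jy_ja_{\Lambda j}\Big)\le p_\Lambda(y)+2\eta\|y\|^d .$$

Let $g_\pm(y)$ be the average of $g(\sum_jy_ja_{\Lambda j})$ over the lines of type $\pm$. Then

$$p_\pm(y)\le g_\pm(y)\le K\big(p_\pm(y)+2\eta\|y\|^d\big).\tag{4.9}$$

The last assertion of Lemma 3.1, applied in each cell of layer $j$, gives the exact identities

$$g_+(e_j)=g_-(e_j)\qquad(1\le j\le L).\tag{4.10}$$

We claim that $g_\pm$ is almost constant in the directions in which $p_\pm$ is constant. Suppose that $\|u\|=1$, $\|v\|\le R$, and $p_\pm(u+sv)\le2$ for all real $s$. By (4.9), the polynomial $s\mapsto g_\pm(u+sv)$ takes values in $[0,4K(2R)^d]$ for $|s|\le\eta^{-1/d}$. Markov's inequality for the derivative of a polynomial gives

$$|g_\pm(u+v)-g_\pm(u)|\le\zeta,\qquad\text{where }\ \zeta=4d^2(2R)^dK\eta^{1/d}.$$

Apply this to $g_-$ with $u=e_1$ and $v=e_j-e_1$, and to $g_+$ with $u=e_j$ and $v=Jz_j-e_j$. Together with (4.10), the two estimates give

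$$|g_+(Jz_j)-\lambda|\le2\zeta,\qquad\text{where }\ \lambda=g_-(e_1)\ge1.$$

The form $\tilde g=\lambda^{-1}g_+\circ J$ is a sum of substitutions of $g$, and $|\tilde g(z_j)-p(z_j)|\le2\zeta+\varepsilon\le3\zeta$. ∎

The two lemmas combine into the rigidity theorem.

**Theorem 4.3.** *Let $p$ be a positive definite form of even degree $d\ge4$, let $k\ge1$, and let $\delta>0$. For every sufficiently large $n$ there is a positive definite form $f$ of degree $d$ on $\mathbb R^n$ with the following properties.*

1. *Every substitution of $f$ in $k$ variables is a sum of substitutions of $p$.*
2. *For every form $g$ with $f\le g\le n^{c_d}f$, some sum $\tilde g$ of substitutions of $g$ satisfies $(1-\delta)p\le\tilde g\le(1+\delta)p$.*

*Proof.* Choose $z_1,\dots,z_L$ on the hypersurface $p=1$, starting with a basis, so that a form is determined by its values at these points. Then $L$, $\Gamma$, and $R$ do not depend on $t$.

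Let $t$ be the largest integer for which the right-hand side of (4.3) is at most $n$. For large $n$ we have $\eta\le1$. Take the form (4.4) and add the $d$th powers of the remaining $n-n_0$ variables. Positive definiteness and the first property follow from Lemma 4.1.

Since $\frac52d(d+1)(d+4)\le\frac{25}4d^3$, we have $\eta^{1/d}=O(n^{-4/(25d^3)})$. Hence $n^{c_d}\eta^{1/d}\to0$. By Lemma 4.2 and the choice of the $z_j$, the coefficients of $\tilde g-p$ tend to zero, uniformly in $g$. As $p$ is positive definite, the second property follows. ∎

Our main result is a direct consequence.

**Theorem 4.4.** *Let $\mathbb A$ be a local class and $\mathbb B$ any class of forms of the same even degree $d\ge4$. Either $\mathbb A\subseteq\mathbb B$, or for every sufficiently large $n$ there is a positive definite $f\in\mathbb A$ in $n$ variables such that no $g\in\mathbb B$ satisfies*

$$f\le g\le n^{c_d}f.$$

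*Proof.* Suppose that $\mathbb A$ is $k$-local and that $p\in\mathbb A\setminus\mathbb B$. Then $p\ne0$, so $\mathbb A$ contains all sums of powers. Since $\mathbb B$ is closed, we may add a small multiple of $\sum_ix_i^d$ and assume that $p$ is positive definite. There is then a $\delta>0$ such that no member of $\mathbb B$ lies between $(1-\delta)p$ and $(1+\delta)p$.

Take $f$ from Theorem 4.3. Its first property and locality give $f\in\mathbb A$. Its second property excludes every $g\in\mathbb B$, because sums of substitutions of $g$ stay in $\mathbb B$. ∎

## 5. Proper containments

To apply Theorem 4.4 to the chain (1.2), we need one separating form for each containment, in any number of variables. In this section $d\ge6$.

*Example 5.1.* On $\mathbb R\times\mathbb R^2$, the form

$$p(\tau,y)=\tfrac12(\tau+\|y\|)^d+\tfrac12(\tau-\|y\|)^d$$

belongs to $\mathbb M\setminus\mathbb S_{2+}$.

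To see this, let $H_{2j}$ be the multilinear form of $\|y\|^{2j}$, with $H_0=1$. For $x_i=(\tau_i,y_i)$,

$$P(x_1\cdots x_d)=\sum_{I\subseteq\{1,\dots,d\},\ |I|\text{ even}}H_{|I|}\big((y_i)_{i\in I}\big)\prod_{i\notin I}\tau_i .$$

Each $H_{2j}$ is an average of products of inner products. Therefore

$$P(x_1\cdots x_d)\le\frac12\prod_i(|\tau_i|+\|y_i\|)+\frac12\prod_i(|\tau_i|-\|y_i\|)\le\frac1d\sum_ip(x_i),$$

where the last step is the inequality of the arithmetic and geometric means. Thus $p\in\mathbb M$.

Next let $y_1,y_2,y_3$ be unit vectors at mutual angles $2\pi/3$. Put $x_i=(1,y_i)$ for $i=1,2,3$, and $x_0=(1,0)$. If $u$ is uniform on the unit circle and $\vartheta$ is its angle with $y_1$, then

$$\mathsf E\prod_{i=1}^3(1+s\,u^{\mathrm T}y_i)^2=\mathsf E\Big(1-\frac34s^2+\frac14s^3\cos3\vartheta\Big)^2=1-\frac32s^2+\frac9{16}s^4+\frac1{32}s^6 .$$

Moreover, $H_{2j}(v_1,\dots,v_{2j})=\mathsf E\prod_iu^{\mathrm T}v_i\big/\mathsf E\cos^{2j}\vartheta$, and the denominators for $j=1,2,3$ are $1/2$, $3/8$, and $5/16$. Hence

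$$P(x_1^2x_2^2x_3^2x_0^{d-6})=1-3+\frac32+\frac1{10}<0.$$

For the other two containments we use duality and zeros of nonnegative forms, a standard method for such cones (cf. [15, 16]).

**Lemma 5.2.** *We have $\mathbb M_2\subseteq\mathbb K$. Moreover, $\mathbb K\ne\mathbb M_2$ in two variables, and $\mathbb M_2\ne\mathbb M$ in $d$ variables.*

*Proof.* Regard a vector $x$ as the linear form $x^{\mathrm T}\xi$ in an auxiliary variable $\xi$. Regard $F$ as the linear functional on forms in $\xi$ that sends the product $x_1\cdots x_d$ to $F(x_1,\dots,x_d)$. Then $\mathbb K$ is the dual cone of the set of forms $x^{d-2}y^2$. Likewise, $\mathbb M_2$ is the dual cone of the set of nonnegative forms

$$h=\frac1m\sum_{i=1}^mx_i^d-\prod_{i=1}^mx_i^2 .\tag{5.1}$$

The nonnegativity of $f$ is covered by the case $x_2=\cdots=x_m=0$.

If $x_i=x+sy_i$ with $\sum_iy_i=0$, then

$$h=d\,s^2x^{d-2}\sum_iy_i^2+O(s^3),\tag{5.2}$$

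uniformly for bounded $x$ and $y_i$. This gives $\mathbb M_2\subseteq\mathbb K$.

The expansion also describes all limits of nonzero forms (5.1) scaled to unit norm. Normalize so that $\max_i\|x_i\|=1$, and pass to a convergent subsequence of the vectors. Either the limiting form (5.1) is nonzero, or the limiting vectors agree up to sign and (5.2) applies after a change of signs. Thus every limit is a positive multiple of a form (5.1) or a sum of forms $x^{d-2}y^2$.

The conic hull of a compact set of nonzero nonnegative forms is closed. By the bipolar theorem, the dual of $\mathbb K$ therefore consists of finite sums of forms $x^{d-2}y^2$. The dual of $\mathbb M_2$ consists of finite sums of these forms and forms (5.1).

Suppose that $\mathbb K=\mathbb M_2$ in two variables. Then

$$\frac1m\xi_1^d+\frac{m-1}m\xi_2^d-\xi_1^2\xi_2^{d-2}$$

is a sum of forms $x^{d-2}y^2$. It vanishes at $(1,1)$ and $(1,-1)$, so each summand does too. Every summand is thus a multiple of $(\xi_1\pm\xi_2)^{d-2}(\xi_1\mp\xi_2)^2$, and takes equal values at $(1,0)$ and $(0,1)$. This forces $m=2$, a contradiction.

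Suppose that $\mathbb M_2=\mathbb M$ in $d$ variables. Then

$$A=\frac1d\sum_i\xi_i^d-\prod_i\xi_i$$

is a sum of forms (5.1) and forms $x^{d-2}y^2$. Each summand vanishes on the sign vectors with product $1$. The zero set of each summand is defined by quadratic equations, namely $x_i^2=x_j^2$ or $xy=0$.

The square of a quadratic form has degree $4<d$, so it has the same sum over the sign vectors with product $1$ as over those with product $-1$. A quadratic form that vanishes on the former therefore vanishes on the latter. Hence all the summands vanish on the latter, where $A=2$. This is again a contradiction. ∎

In particular, the proper containments conjectured in [8, Conjecture 5.4] hold for $n\ge d$. Theorem 4.4 turns each of the three separations into a polynomial gap.

**Theorem 5.3.** *For every even $d\ge6$ and every sufficiently large $n$, there are positive definite forms $f_1\in\mathbb M$, $f_2\in\mathbb M_2$, and $f_3\in\mathbb K$ of degree $d$ in $n$ variables such that*

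$$\operatorname{dist}(f_1,\mathbb S_{2+})\ge n^{c_d},\qquad\operatorname{dist}(f_2,\mathbb M)\ge n^{c_d},\qquad\operatorname{dist}(f_3,\mathbb M_2)\ge n^{c_d}.$$

By (1.1), none of these distances can exceed $n^m$.

## 6. Applications

### 6.1. Exact and nearly exact multilinear relaxations

Suppose that we wish to maximize the convex form $f_3$ of Theorem 5.3, and replace it by a positive definite M-quasiconvex form $g$ of the same degree so that the multilinear relaxation becomes exact. However $g$ is chosen, there are nonzero points $x$ and $y$ with $g(x)=g(y)$ and $f_3(y)\ge n^{c_d}f_3(x)$.

The same loss can occur when the relaxation of the original objective is already almost exact over every set. This happens for quartics as well.

**Corollary 6.1.** *Let $d\ge4$ be even and $\delta>0$. For every sufficiently large $n$ there is a positive definite form $f$ in $n$ variables with $\operatorname{dist}(f,\mathbb K)\ge n^{c_d}$ such that*

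$$\sup_{x_1,\dots,x_d\in S}F(x_1,\dots,x_d)\le(1+\delta)\sup_{x\in S}f(x)\qquad\text{for every nonempty }S\subseteq\mathbb R^n .$$

*Proof.* The nonnegative forms satisfying $F(x_1\cdots x_d)\le\frac{1+\delta}d\sum_if(x_i)$ constitute a $d$-local class. By Theorem 4.4, it suffices to find a nonconvex member.

Let $p_0(u,v)=u^d+v^d$ and $p=p_0-su^{d-2}v^2$ with $0<s<1$. The Hessian of $p$ at $(1,0)$ is indefinite. We have $p\ge(1-s)p_0$, and Hölder's inequality gives

$$P(x_1\cdots x_d)\le(1+s)\prod_ip_0(x_i)^{1/d}\le\frac{1+s}{1-s}\cdot\frac1d\sum_ip(x_i).$$

Thus $p$ belongs to the class when $s$ is small. ∎

### 6.2. Recognizing convex quartic forms approximately

Two tractable sufficient conditions for the M-quasiconvexity of a quartic are discussed in [8]: a positive semidefinite matrix unfolding, and the weaker condition of sos-convexity. Each defines a class, and each misses some convex quartic [3]. By Theorem 4.4, neither is necessary even up to a factor $n^{1/448}$. We now show that there is also a computational obstruction, which does not depend on the choice of a sufficient condition.

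**Theorem 6.2.** *Given a positive definite quartic form $f$ in $n$ variables with rational coefficients, it is NP-hard to distinguish between the following cases.*

1. *The form $f$ is convex, or equivalently M-quasiconvex.*
2. *No convex quartic form $g$ satisfies $f\le g\le n^{1/448}f$.*

*Proof.* Take a graph on $\{1,\dots,r-1\}$ with stability number $\alpha$, and an integer $1\le b\le r-2$. Deciding whether $\alpha>b$ is NP-hard, and we may assume that $r$ is large. Put $\beta=1+1/b$. Define a symmetric matrix $B$, indexed by $\{0,\dots,r-1\}$, by setting, for $u,v\ge1$,

$$B_{00}=\frac1\beta,\qquad B_{0u}=3,\qquad B_{uv}=\begin{cases}2&\text{if $u=v$ or $uv$ is an edge},\\1&\text{otherwise}.\end{cases}$$

Let $p(x)=\sum_{u,v\ge0}B_{uv}x_u^2x_v^2$. Then $\frac12\|x\|^4\le p(x)\le3\|x\|^4$, and $|P|\le3$ on quadruples of unit vectors.

For $x,y\in\mathbb R^r$, let $a$ and $a'$ be the positive and negative parts of the vector $(x_uy_u)_u$. Since $x_u^2y_v^2+x_v^2y_u^2\ge2|x_uy_ux_vy_v|$,

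$$\begin{aligned}3P(x^2y^2)&=\sum_{u,v}B_{uv}\big(x_u^2y_v^2+2x_uy_ux_vy_v\big)\\&\ge3a^{\mathrm T}Ba+3a'^{\mathrm T}Ba'-2a^{\mathrm T}Ba',\end{aligned}\tag{6.1}$$

with equality if $|x_u|=|y_u|$ for all $u$.

Suppose that $\alpha\le b$. Changing the sign of $y$ if necessary, assume that $a_0'=0$. Put $\sigma=\sum_{u\ge1}a_u$ and $\sigma'=\sum_{u\ge1}a_u'$. The Motzkin–Straus theorem [13] states that the minimum of $z^{\mathrm T}(I+A)z$ over the standard simplex is $1/\alpha$, where $A$ is the adjacency matrix. Hence $a'^{\mathrm T}Ba'\ge\beta\sigma'^2$, and the right-hand side of (6.1) is at least

$$\frac{3a_0^2}\beta+18a_0\sigma+3\sigma^2+3\beta\sigma'^2-2(3a_0+2\sigma)\sigma'.$$

Minimizing over $\sigma'$ shows that this is at least $14a_0\sigma+\frac53\sigma^2\ge0$. So $p$ is convex.

Suppose that $\alpha>b$, and put $\beta'=1+1/(b+1)$. Let $x_0=y_0=\sqrt{\beta'}$. On a stable set of size $b+1$ let $x_u=-y_u=(b+1)^{-1/2}$, and set all other coordinates to zero. Then $\|x\|^2=\|y\|^2\le3$, and equality in (6.1) gives

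$$P(x^2y^2)=\beta'\Big(\frac{\beta'}\beta-1\Big)=-\frac{\beta'}{(b+1)^2}\le-r^{-2}.\tag{6.2}$$

We now apply the construction of section 4.1 with $d=4$, $k=2$, and $t=r^{400}$. For the points $z_j$ we take all sums of one to four coordinate vectors, with repetition allowed and with the coordinate vectors first. We rescale them by rational factors, found by bisection, so that (4.1) holds. Then $L\le(r+1)^4$, and we may take $\Gamma=12$ and $R=3$. By (4.2) and (4.3), with $n=n_0$,

$$\eta=O(r^{-380}),\qquad n=O(r^{40004}).$$

The primes and the generators can be found by exhaustive search in time polynomial in $r$. The factor $q^{-5/2}$ in the vectors $a_U$ enters (4.4) only through its fourth power. Thus $f$ has rational coefficients and is computable in polynomial time. By Lemma 4.1, it is positive definite, and it is convex if $\alpha\le b$.

Finally, let $\alpha>b$, and suppose that a convex quartic $g$ satisfies $f\le g\le Kf$. Lemma 4.2 gives a convex $\tilde g$ with $|\tilde g(z_j)-p(z_j)|=O(Kr^{-95})$ for all $j$. Apply the polarization identity

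$$24\,H(v_1,v_2,v_3,v_4)=\sum_{I\subseteq\{1,2,3,4\}}(-1)^{|I|}\,h\Big(\sum_{i\in I}v_i\Big)$$

to $h=\tilde g-p$ and coordinate vectors. The rescaling factors are bounded above and below by absolute constants, so every entry of the tensor $\tilde G-P$ is $O(Kr^{-95})$. For the vectors in (6.2), whose $\ell_1$ norms are at most $\sqrt{3r}$, we obtain

$$r^{-2}\le(\tilde G-P)(x^2y^2)=O(Kr^{-93}).$$

Hence $K=\Omega(r^{91})$. Since $448\cdot91>40004$, we conclude that $K>n^{1/448}$ for large $r$. ∎

## 7. Concluding remarks

For a local class, a single member outside a second class forces a polynomial gap between the two. In particular, the convex, co-quadratic M-quasiconvex, M-quasiconvex, and co-quadratic nonnegative forms of degree at least six cannot replace one another up to any subpolynomial factor.

Three questions remain open. First, we have not optimized the exponent $c_d$, and the correct exponents in Theorem 5.3 are only known to lie between $1/(7d^3)$ and $d/2$. Second, our results compare forms of the same degree. We do not know whether every convex form $f$ of degree $d$ has a power $f^s$, with $s$ depending only on $d$, that is within a dimension-free factor of an M-quasiconvex form. Third, Theorem 6.2 is proved only for quartics. In higher degrees, it would be interesting to know whether it is NP-hard to distinguish co-quadratic nonnegative forms from forms that are polynomially far from convex.
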